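\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{A No-Hair Theorem for Free Generation:\\ What a Softmax Transformer Keeps of Its Prompt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A no-hair theorem says that a system ends up described by a few numbers, however it was prepared. The known version for transformers compares two prompts along a common continuation. We treat free generation, in which the prompt also shapes the text that follows it. The model is any fixed softmax transformer with full causal attention, Lipschitz position-wise maps and rotary, bounded absolute or no position encodings, sampled at a fixed positive temperature with unbounded context. We prove that the whole infinite text after position $t$ carries $O(\log P+\Psi(P^2/t))$ bits about a prompt of length $P$. Here $\Psi(u)=(\ln u)^{D+1}/(\ln\ln u)^D$ for large $u$, and $D$ is at most the head dimension. From position $P^2$ on, only $O(\log P)$ bits remain. The generation need not converge or be stable. For each $D$, an explicit two-block rotary transformer with ReLU MLPs attains the bound at every $t$, so the exponent $2$ is optimal. The same model refutes the stronger statement that $O(\log P)$ bits computed from the prompt determine its late behaviour: $\exp(\Theta(\Psi(P)))$ prompts can be told apart pairwise forever. Up to the constant in the exponent, that is as many as at the start. All constants depend on the weights and may be very large.
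\end{abstract}

\section{Introduction}
\label{sec:intro}

Hand a novelist a page of notes and ask for a story that never ends. A thousand chapters later the page is a negligible part of what lies on the desk. But it shaped the first chapter, which shaped the second, and so on. A reader who begins at chapter one thousand may still be able to work out something about the notes. How much?

\citet{xiang2026} asked this about language models, by analogy with a black hole, whose final state is described by a few charges. That paper proves a conditional answer. When two prompts of length $P$ are followed by the \emph{same} text, the hidden states of an $L$-block transformer differ by $O(P(\log t)^{L-1}/t)$ after $t$ tokens. In free generation the two texts are different. The model can copy features of the prompt into its output, read them back and amplify them, and the conditional theorem places no limit on this route. Xiang examines it by experiment and finds that the language of a prompt outlasts its details. Whether only a few things \emph{can} survive, which is the main content of the analogy, was left open.

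We determine the worst-case order of the information that survives at every time. The bound holds for every model in a broad class, including models whose generation oscillates or is chaotic. We also find where the analogy breaks: few numbers survive, but sampling noise can decide which features of the prompt they describe.

\paragraph{Contributions.} The model is fixed and satisfies Assumption~\ref{ass:model}: a finite vocabulary, full softmax attention, position-wise maps that are bounded and Lipschitz on bounded sets uniformly in position, and sampling at a fixed positive temperature.

\begin{enumerate}
\item \textbf{A no-hair theorem.} The text after position $t$ carries $O(\log P+\Psi(P^2/t))$ bits about the prompt. At $t=P^2$ there is a list of only $P^{O(1)}$ histories such that, for every prompt, the generated history has with high probability almost the same infinite future as one on the list (Theorem~\ref{thm:nohair}).
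\item \textbf{The charges.} For $t\ge P^{2+\eps}$, a fixed finite number of moments of the key--value cache, recorded coarsely once per octave, together with the last token, make past and future independent up to $\eps$ nats (Theorem~\ref{thm:charges}).
\item \textbf{The whole curve is attained.} An explicit rotary transformer matches the bound up to a constant factor at all times. It keeps order $\Psi(P)$ bits until $t=P^{2-\eps}$ and order $\log P$ bits forever (Theorem~\ref{thm:sharp}).
\item \textbf{Prompts need not become alike.} In that transformer, $\exp(\Theta(\Psi(P)))$ prompts stay pairwise distinguishable from arbitrarily late text. Hence no summary of the prompt with $O(\log P)$ bits determines the late law of the output, even approximately (Theorem~\ref{thm:ident}).
\end{enumerate}

\section{Related work}
\label{sec:related}

\paragraph{Prompt forgetting.} Our starting point is the dilution and relay estimate of \citet{xiang2026}. Lemma~\ref{lem:future} repeats that argument in other coordinates. It then sums squared errors over an infinite horizon, as in the classical theory of equivalent measures and merging \citep{kakutani1948,blackwell1962}. This compares the futures of two nearby histories. The main task of the present paper is to count the essentially different histories that free generation can reach.

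\paragraph{Long generation.} \citet{blumer2026} show that the empirical distribution of the cache follows a differential equation in logarithmic time. They prove convergence to a unique limit at high temperature and give a model that does not converge. We use the same separation between a rapidly mixing token and a slowly changing cache, but require nothing of the limiting dynamics. \citet{meyer2026} count the outputs reachable by greedy decoding under finite-precision assumptions. We allow exact arithmetic, so that the only limit on resolution is sampling noise.

\paragraph{Moments of the cache.} Summarising kernel sums by moments goes back to the fast multipole method \citep{greengard1987} and is standard for attention \citep{alman2023,chen2026}. The function $\Psi$ is the familiar metric entropy of classes of entire functions \citep{kolmogorov1959}. Together with Lemma~\ref{lem:future}, these ideas give the bound $O(\Psi(P))$ at $t=P$. Our concern is what happens to that information as generation proceeds.

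\paragraph{Dissipative systems and urns.} Theorem~\ref{thm:charges} is an analogue of the determining modes of \citet{foias1967}. The covering argument for Theorem~\ref{thm:nohair} is related to the construction of exponential attractors \citep{efendiev2000}. To reach $t=P^2$ exactly, we correct a coordinate only when its error crosses a threshold, an idea from event-triggered sampling \citep{astrom2002}. Our example uses the known fact that an urn with reinforcement exponent above $1/2$ has a random rescaled limit \citep{janson2004,pemantle2007}.

\paragraph{Decoding and identification.} Passing from a covering in relative entropy to a bound on mutual information is standard \citep{yang1999}. \citet{ahlswede1989} discovered that randomised encoding lets a channel identify far more messages than it can transmit. Theorem~\ref{thm:ident} shows that a fixed transformer can carry out such an encoding with its own sampling noise.

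\section{Setup}
\label{sec:setup}

\subsection{The model}

The vocabulary $\V$ is finite. The token $y_n$ at position $n\ge1$ is embedded as $h_0(n)$. In block $l\in\{1,\dots,L\}$, each of finitely many heads computes from $h_{l-1}(n)$ a query and a key $\mathbf q_n,\mathbf k_n\in\mathbb R^{d_h}$ and a value vector $\mathbf v_n$. It returns
\[
\frac{\sum_{j\le n}e^{\langle\mathbf q_n,\mathbf k_j\rangle}\mathbf v_j}{\sum_{j\le n}e^{\langle\mathbf q_n,\mathbf k_j\rangle}} .
\]
The state $h_l(n)$ is a function of $h_{l-1}(n)$ and these outputs. The logits for $y_{n+1}$ are a function of $h_L(n)$.

\begin{assumption}\label{ass:model}
The embeddings are bounded uniformly in $n$. The position-wise maps above may depend on $n$, but on each bounded set they are bounded and Lipschitz, uniformly in $n$. Each generated token is sampled from the softmax of its logits, into which a fixed positive temperature has been absorbed.
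\end{assumption}

This allows rotary encodings with arbitrary frequencies, bounded absolute encodings, sequential or parallel blocks and the usual MLPs. It allows LayerNorm and RMSNorm with a positive stabilising constant. If there is no such constant but the normalising denominators stay above some $r>0$ on all texts, we replace each denominator by its maximum with $r$, which leaves the model unchanged. The assumption excludes greedy or truncated sampling, discontinuous routing, sliding windows and unbounded attention logits.

Constants $c,C,K$ are positive and depend only on the model. They may change from line to line. Information is measured in nats.

\subsection{What to measure}

A prompt occupies positions $1,\dots,P$, with $P\ge2$, and all later tokens are sampled. Call the resulting text $Y_1,Y_2,\dots$, so that time counts the prompt as well. For a finite text $w$, let $\PP_w$ be the law of its infinite continuation. The \emph{tail} is the $\sigma$-field $\mathcal T=\bigcap_t\sigma(Y_{>t})$. It contains the events that a reader can decide however late the reading starts.

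\begin{definition}[Prompt capacity]
For $t\ge P$,
\[
\mathcal C(P,t)=\sup_X I(X;Y_{>t}),\qquad \mathcal C(P,\infty)=\sup_X I(X;\mathcal T),
\]
where $X$ ranges over random prompts of length $P$.
\end{definition}

The capacity is non-increasing in $t$. Its size will be expressed through
\[
\Psi(u)=\frac{\lambda^{D+1}}{(\ln\lambda)^{D}},\qquad \lambda=\max(e,\ln u).
\]
For a general model, $D=d_h$. If only the first block has non-zero attention output, and positions enter only through rotary encodings, we may instead take $D\ge1$ to be the number of rotary frequencies. The function $\Psi$ is non-decreasing and $\Psi(u^2)\le2^{D+1}\Psi(u)$. Hence
\begin{equation}\label{eq:psi}
\Psi(uv)\le2^{D+1}\big(\Psi(u)+\Psi(v)\big).
\end{equation}

We will use the following standard inequality. If $Q$ is a function of $Y_{\le t}$ and $\mathbb Q_Q$ is any law on continuations depending only on $Q$, then
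\begin{equation}\label{eq:var}
I(Y_{\le t};Y_{>t}\mid Q)\le\E\,\KL\big(\PP_{Y_{\le t}}\,\|\,\mathbb Q_Q\big).
\end{equation}
It also holds separately for each value of $Q$.

\section{A no-hair theorem for free generation}
\label{sec:theory}

\subsection{Moments of the cache}

Call a positive sequence $(\sigma_i)_{i\ge1}$ \emph{rapid} if $\sigma_i\le C\exp(-c\,i^{1/D}\ln i)$. Every positive power of a rapid sequence is summable, and $(\sqrt i\,\sigma_i)$ is again rapid.

We describe the cache by a vector $z\in\ell^\infty$, with norm $\|z\|=\sup_i|z^i|$. Coordinate $i$ belongs to a block $l(i)$. Write $\|z\|_{[l]}$ for the supremum over coordinates with $l(i)\le l$, and put $\|z\|_{[0]}=0$.

\begin{lemma}[Moment form]\label{lem:moments}
There are a rapid sequence $\sigma$ and maps $F_n:\ell^\infty\times\V\to\ell^\infty$ and $\ell_n:\ell^\infty\times\V\to\mathbb R^{\V}$ with the following properties. On any text, if
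\[
Z_1=0,\qquad Z_{n+1}=Z_n+F_n(Z_n,y_n),
\]
then the logits for $y_{n+1}$ are $\ell_n(Z_n,y_n)$. For all $z,z',y$,
\begin{align}
|F^i_n(z,y)|&\le\sigma_i, & |F_n^i(z,y)-F_n^i(z',y)|&\le C\sigma_i\,\|z-z'\|_{[l(i)-1]}/n,\label{eq:F}\\
\|\ell_n(z,y)\|_\infty&\le C, & \|\ell_n(z,y)-\ell_n(z',y)\|_\infty&\le C\,\|z-z'\|/n.\label{eq:logit}
\end{align}
\end{lemma}

\begin{proof}
We treat $D=d_h$ here and the rotary alternative in Appendix~\ref{app:proofs}. Attention outputs are convex combinations of values. By induction on depth, the coordinates of all queries, keys and values on all texts therefore lie in some interval $[-R,R]$, with $R\ge1$.

Put $\chi_\alpha(x)=x^\alpha/\sqrt{\alpha!}$ for multi-indices $\alpha$, so that $e^{\langle\mathbf q,\mathbf k\rangle}=\sum_\alpha\chi_\alpha(\mathbf q)\chi_\alpha(\mathbf k)$. Since $\alpha!\ge|\alpha|!\,D^{-|\alpha|}$, the supremum and the Lipschitz constant of $\chi_\alpha$ on $[-R,R]^D$ are at most
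\[
\tau_\alpha=C\exp\big(-\tfrac14|\alpha|\ln(1+|\alpha|)\big).
\]
An index $i$ consists of a block, a head, a multi-index $\alpha$ and a coordinate $s$ of $\tilde{\mathbf v}=(1,\mathbf v)$. Set
\[
Z_n^i=\sum_{j<n}\chi_\alpha(\mathbf k_j)\,\tilde{\mathbf v}_{j,s},\qquad\sigma_i=R\tau_\alpha .
\]
List the indices in order of $|\alpha|$. Then $i\le C(1+|\alpha|)^D$, so $\sigma$ is rapid. After division by $n$, the denominator of a head and the coordinates of its numerator are
\[
\sum_\alpha\chi_\alpha(\mathbf q_n)\frac{Z_n^i}{n}+\frac1n\,e^{\langle\mathbf q_n,\mathbf k_n\rangle}\tilde{\mathbf v}_{n,s}.
\]
Use this formula to define the forward pass at position $n$ for an arbitrary $z$, with three modifications. Clip $z^i/n$ to $[-\sigma_i,\sigma_i]$, clip the coordinates of queries, keys and values to $[-R,R]$, and raise the denominator to $e^{-d_hR^2}$ if it is smaller. On an actual text these modifications have no effect.

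Because $\sum_\alpha\tau_\alpha<\infty$, induction on $l$ shows that $h_l(n)$ is bounded and is $(C/n)$-Lipschitz in $z$ for $\|\cdot\|_{[l]}$. This gives \eqref{eq:logit}. The increment $F^i_n=\chi_\alpha(\mathbf k_n)\tilde{\mathbf v}_{n,s}$ is computed from $h_{l(i)-1}(n)$, which gives \eqref{eq:F}.
\end{proof}

During generation, $(Z_n,Y_n)$ is thus a time-inhomogeneous Markov chain that can be started from any state. Let $\PP_{t,z,y}$ be the law of $Y_{>t}$ when $(Z_t,Y_t)=(z,y)$. The next lemma shows that $Z_t$ only matters to precision $\sqrt t$.

\begin{lemma}[Resolution of the future]\label{lem:future}
$\KL(\PP_{t,z,y}\,\|\,\PP_{t,z',y})\le C\|z-z'\|^2/t$.
\end{lemma}

\begin{proof}
Feed the same tokens to both recursions, and put $e_l(n)=\|Z_n-Z_n'\|_{[l]}$. By \eqref{eq:F},
\[
e_l(n)\le\|z-z'\|+C\sum_{t\le m<n}\frac{e_{l-1}(m)}m,\qquad e_0=0 .
\]
Induction gives $e_L(n)\le C\|z-z'\|(1+\ln(n/t))^{L-1}$. By Hoeffding's lemma, two softmax laws whose logits differ by at most $\delta$ have relative entropy at most $\delta^2/2$. The chain rule and \eqref{eq:logit} now bound the total by
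\[
C\|z-z'\|^2\sum_{n\ge t}\frac{(1+\ln(n/t))^{2L-2}}{n^2}\le\frac{C\|z-z'\|^2}t.\qedhere
\]
\end{proof}

\subsection{Forecasting one octave}

Feedback through sampled tokens may amplify a perturbation. Over one doubling of the length, however, the amplification is bounded, and its effect on coordinate $i$ carries the factor $\sigma_i$. For the freely running chain, define
\[
U_{m,n}(z,y)=\E[Z_n-Z_m\mid Z_m=z,\ Y_m=y].
\]

\begin{lemma}\label{lem:forecast}
If $m\le n\le2m$, then $|U^i_{m,n}(z,y)-U^i_{m,n}(z',y')|\le C\sigma_i(\|z-z'\|+1)$.
\end{lemma}

\begin{proof}
Couple the two chains maximally at each step. Put $e_j=\E\|Z_j-Z'_j\|$ and $d_j=\PP(Y_j\ne Y'_j)$. By \eqref{eq:logit}, every token always has probability at least some $p_0>0$. Separating the cases $Y_j=Y_j'$ and $Y_j\neq Y_j'$ gives, for a constant $C_0$,
\[
d_{j+1}\le(1-p_0)d_j+C_0e_j/j,\qquad e_{j+1}\le(1+C_0/j)e_j+C_0d_j .
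\]
The quantity $e_j+C_0d_j/p_0$ therefore grows by a factor of at most $1+C/j$ at step $j$. So $e_j\le C(\|z-z'\|+1)$ for $m\le j\le2m$. Summing the first inequality gives the same bound for $\sum_{m\le j<n}d_j$. By \eqref{eq:F}, the difference in the statement is at most $C\sigma_i\sum_{m\le j<n}(d_j+e_j/j)$.
\end{proof}

Fix $t\ge P$ and a token $y_0$. Let $N=\lceil\log_2t\rceil\le3\ln t$ and $n_k=\min(2^k,t)$ for $0\le k\le N$. Write $B_k=Z_{n_k}$ and $G_k(z)=U_{n_k,n_{k+1}}(z,y_0)$. Define the forecast errors $\xi_k$ by
\begin{equation}\label{eq:octave}
B_{k+1}=B_k+G_k(B_k)+\xi_k,\qquad B_0=0,\quad B_N=Z_t .
\end{equation}
The maps $G_k$ do not depend on the prompt, and the $\xi_k$ are functions of the text.

\begin{lemma}\label{lem:noise}
There is a constant $C_1$ such that, for every prompt of length $P$, all $i,k$ and all $x\ge0$,
\[
\PP\big(|\xi_k^i|>C_1\sigma_i(P+x\sqrt{n_k})\big)\le2e^{-x^2/2}.
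\]
\end{lemma}

\begin{proof}
For $n_k\le m\le n_{k+1}$ put $\Phi_m=Z_m^i+U^i_{m,n_{k+1}}(Z_m,Y_m)$. The pair $(Z_m,Y_m)$ determines $Z_{m+1}$. For $m<n_{k+1}$, $\Phi_m$ is the average of $Z^i_{m+1}+U^i_{m+1,n_{k+1}}(Z_{m+1},y)$ over $y$ drawn from the next-token law. By Lemma~\ref{lem:forecast}, $|\Phi_{m+1}-\Phi_m|\le C\sigma_i$ whichever token comes next.

At most $P$ of these increments belong to the prompt. The others, at most $n_k$ in number, are martingale differences. Lemma~\ref{lem:forecast} also gives $|\xi^i_k-(\Phi_{n_{k+1}}-\Phi_{n_k})|\le C\sigma_i$. The claim follows from the Azuma--Hoeffding inequality.
\end{proof}

We also need an elementary counting lemma, proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:count}
Let $g(u)=\ln(1+2u)+u\ln(1+1/u)$. At most $e^{Ng(u)}$ vectors in $\mathbb Z^N$ have $\ell^1$ norm at most $Nu$. If $(\tau_i)$ is rapid, then $\sum_ig(u\tau_i)\le C\Psi(u)$ for all $u>0$.
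\end{lemma}

\subsection{The no-hair theorem}

\begin{theorem}[No-hair theorem for free generation]\label{thm:nohair}
Under Assumption~\ref{ass:model}, there is a constant $K$ such that the following hold for all $t\ge P\ge2$.
\begin{enumerate}
\item[(a)] For each $\eps\in(0,1]$ there is a set $\mathcal L\subseteq\V^t$ with
\[
\ln|\mathcal L|\le K\big(\ln t+\Psi(P^2/t)+\Psi(1/\eps)\big)
\]
and the following property. For every prompt of length $P$, with probability at least $1-1/t$, some $w\in\mathcal L$ satisfies $\KL(\PP_{Y_{\le t}}\|\PP_w)\le\eps$.
\item[(b)] $\mathcal C(P,t)\le K\big(\ln P+\Psi(P^2/t)\big)$. In particular, $\mathcal C(P,t)=O(\ln P)$ uniformly for $P^2\le t\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We describe the trajectory \eqref{eq:octave} by a sparse list of corrections to its forecast.

\emph{Typical texts.} Call a text of length $t$ typical if
\[
|\xi^i_k|\le C_1\sigma_i\big(P+\sqrt{8i\,n_k\ln t}\big)\qquad\text{for all }i\ge1,\ 0\le k<N.
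\]
By Lemma~\ref{lem:noise}, under any prompt this fails with probability at most $2N\sum_{i\ge1}t^{-4i}\le1/t$. Put $\rho=\max(P,\sqrt t)$. Since $\sum_k\sqrt{n_k}\le C\sqrt t$, a typical text satisfies
\begin{equation}\label{eq:typical}
\sum_{k<N}|\xi_k^i|\le C\sqrt i\,\sigma_iN\rho .
\end{equation}

\emph{Corrections.} Define $\hat B_0=0$ and
\[
\hat B_{k+1}=\hat B_k+G_k(\hat B_k)+\rho\,m_k ,
\]
where $m_k$ is obtained by rounding each coordinate of $\big(B_{k+1}-\hat B_k-G_k(\hat B_k)\big)/\rho$ towards zero to an integer. The errors $E_k=B_k-\hat B_k$ satisfy $\|E_k\|\le\rho$. Because we round towards zero, $E^i_{k+1}$ and $m^i_k$ never have opposite signs. Lemma~\ref{lem:forecast} thus gives
\[
|E_{k+1}^i|+\rho|m_k^i|=\big|E^i_k+G^i_k(B_k)-G_k^i(\hat B_k)+\xi_k^i\big|\le|E_k^i|+C\sigma_i\rho+|\xi_k^i| .
\]
Sum over $k$. The errors telescope, and by \eqref{eq:typical},
\begin{equation}\label{eq:budget}
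|E_N^i|+\rho\sum_{k<N}|m_k^i|\le\tau_iN\rho,\qquad\tau_i=C\sqrt i\,\sigma_i .
\end{equation}
The sequence $\tau$ is rapid. By Lemma~\ref{lem:count}, the array $m=(m^i_k)$ takes at most $\exp(N\sum_ig(\tau_i))\le e^{CN}$ values on typical texts. This array determines $\hat B_N$.

\emph{Refinement.} Let $\delta=c\sqrt\eps$, and obtain $m'$ by rounding $E_N/(\delta\sqrt t)$ towards zero. By \eqref{eq:budget}, $|m'^i|\le\tau_iN\rho/(\delta\sqrt t)$. Apply Lemma~\ref{lem:count} in dimension one to each coordinate, and then \eqref{eq:psi}. The logarithm of the number of values of $m'$ is at most
\[
C\,\Psi\Big(\frac{N\rho}{\delta\sqrt t}\Big)\le C\big(N+\Psi(P^2/t)+\Psi(1/\eps)\big).
\]
Let $\mathcal L$ contain one typical text for each value of $(m,m',y_t)$ that occurs. Two texts with the same value have $\|Z_t-Z_t'\|\le2\delta\sqrt t$. For $c$ small enough, Lemma~\ref{lem:future} proves (a).

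\emph{Information.} Take $\eps=1$. Let $Q$ be the representative of $Y_{\le t}$ if that text is typical, and a special symbol otherwise. For typical texts use \eqref{eq:var}. Given the special symbol, the mutual information is at most $t\ln|\V|$. Thus
\[
I(X;Y_{>t})\le H(Q)+I(Y_{\le t};Y_{>t}\mid Q)\le\ln(|\mathcal L|+1)+1+\ln|\V| .
\]
This proves (b) for $t\le P^2$, where $\ln t\le2\ln P$. Monotonicity in $t$ gives the rest.
\end{proof}

\begin{remark}[Why the time is $P^2$]
The prompt adds $O(P)$ to each moment, and the future resolves moments to precision $\sqrt t$. These scales meet at $t=P^2$. Feedback can lift parts of the prompt above the noise before then. Inequality \eqref{eq:budget} shows that all such feedback can be described with a bounded average number of bits per octave.
\end{remark}

\subsection{Finitely many charges}

Slightly after time $P^2$, a fixed finite set of coordinates suffices. For an integer $M$, let $Q_t^M$ consist of the token $Y_t$ and the moments $Z^i_{n_k}$ for $i\le M$ and $k\le N$, each rounded to a nearest multiple of $\sqrt{n_k}/M$. Rounding matters here, since one exact real number could encode the whole text.

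\begin{theorem}[Determining moments]\label{thm:charges}
Under Assumption~\ref{ass:model}, for each $\eps\in(0,1)$ there is an $M$, depending only on the model and $\eps$, such that
\[
I(Y_{\le t};Y_{>t}\mid Q^M_t)\le\eps
\]
for all $P\ge2$, all $t\ge P^{2+\eps}$ and every random prompt of length $P$.
\end{theorem}

\begin{proof}
Build estimates from $Q^M_t$, starting with $\hat B_0=0$. For $i\le M$ let $\hat B^i_{k+1}$ be the recorded value. For $i>M$ let $\hat B^i_{k+1}=\hat B^i_k+G^i_k(\hat B_k)$. By Lemma~\ref{lem:forecast}, $E_k=B_k-\hat B_k$ satisfies
\[
\|E_{k+1}\|\le\|E_k\|+\frac{\sqrt{n_{k+1}}}M+\sum_{i>M}\Big(C\sigma_i(\|E_k\|+1)+|\xi_k^i|\Big).
\]
Put $e_k=(\E\|E_k\|^2)^{1/2}$. Lemma~\ref{lem:noise} gives
\[
e_{k+1}\le(1+\delta)e_k+\delta(\sqrt{n_k}+P),\qquad\delta=C\Big(\frac1M+\sum_{i>M}\sigma_i\Big).
\]
Take $M$ so large that $\delta\le\eps/36$. Since $P\le t^{1/2-\eps/6}$,
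\[
e_N\le C\delta\sqrt t+\delta PNt^{3\delta}\le C\delta\sqrt t/\eps .
\]
Apply \eqref{eq:var} with the law $\PP_{t,\hat B_N,Y_t}$. By Lemma~\ref{lem:future}, the conditional information is at most $C\delta^2/\eps^2$. This is at most $\eps$ for large $M$.
\end{proof}

\section{An explicit model}
\label{sec:model}

We now build one transformer that attains Theorem~\ref{thm:nohair}(b) at all times. It has two sequential pre-RMSNorm blocks, rotary encodings and ReLU MLPs. Only the first block attends, and $D$ is its number of rotary frequencies. From here on, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\subsection{The construction}

\paragraph{Frequencies.} Fix $D\ge1$. For $\nu\in\mathbb Z^D$ write $|\nu|=\max_r|\nu_r|$. Choose $\theta\in\mathbb R^D$ with $\operatorname{dist}(\nu\cdot\theta,2\pi\mathbb Z)\ge c|\nu|^{-D-1}$ for all $\nu\ne0$. By the Borel--Cantelli lemma, almost every $\theta$ qualifies for some $c$. For a function on the torus put $\|\phi\|_*=\sum_\nu(1+|\nu|)^{D+1}|\hat\phi_\nu|$. This norm is submultiplicative and invariant under translation. Summing geometric series gives, for every interval $\mathcal I$ of integers,
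\begin{equation}\label{eq:equi}
\Big|\sum_{j\in\mathcal I}\phi(j\theta)-|\mathcal I|\,\hat\phi_0\Big|\le C\|\phi\|_* .
\end{equation}
We write $z_n=(\cos n\theta_1,\dots,\cos n\theta_D)$ and $\kappa(\omega)=\exp(\sum_r\cos\omega_r)$.

\paragraph{Tokens and heads.} A token consists of $2D+5$ signs. There are \emph{wave channels} $a,a^0,\dots,a^D$, \emph{urn channels} $s^0,\dots,s^D,s^*$, and a \emph{display channel} $b$. The embedding contains these signs, a constant $1$, and zeros in the coordinates to be written later. All embeddings have the same norm, so the first normalisation is a constant rescaling.

Each wave channel has a head whose query and key, before rotation, are the same unit vector in each rotary plane. Each urn channel has a head with zero query. Their outputs are
\[
u_n=\frac{\sum_{j\le n}\kappa((n-j)\theta)\,a_j}{\sum_{j\le n}\kappa((n-j)\theta)},\qquad v^r_n=\frac{S_n^r}n,\quad S^r_n=\sum_{j\le n}s^r_j,
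\]
and likewise $u^0_n,\dots,u_n^D$ and $v^*_n=S^*_n/n$. Let $o_n$ be the bounded vector of all these outputs. They are written to separate, previously zero coordinates.

\paragraph{MLPs and logits.} After constant factors are absorbed into the weights, the three remaining normalisations that we use multiply their inputs by factors $\gamma_1,\gamma_2,\gamma_3\in(0,1]$. Using $x=x_+-(-x)_+$ and $|x|=x_++(-x)_+$, the first MLP writes $\gamma_1(u_n-\sum_r|u^r_n-v^r_n|)$ to a new coordinate. The second takes the positive part and writes $\gamma_1\gamma_2\Gamma_n$ to another, where
\[
\Gamma_n=\Big(u_n-\sum_{r=0}^D|u_n^r-v_n^r|\Big)_+ .
\]
Everything written has size $O(|o_n|)$ and is orthogonal to the embedding, so $\gamma_j=1-O(|o_n|^2)$. The linear unembedding gives a candidate next token with signs $b,s^r,s^*$ the logit
\[
\gamma_3\Big(b\,u_n+\tfrac34\sum_{r=0}^Ds^rv^r_n+s^*\big(\tfrac58v_n^*+\gamma_1\gamma_2\Gamma_n\big)\Big).
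\]
The constant coordinate keeps all pre-norm inputs away from zero, so Assumption~\ref{ass:model} holds.

Given the past, the signs of the next token are independent, and the wave signs are fair. A sign with coefficient $x$ in the logit has mean $\tanh x$. The remaining conditional means therefore satisfy
\begin{gather}
\mu^b_n=u_n+O(|o_n|^2),\qquad\mu^r_n=\tfrac34v_n^r+O(|o_n|^2),\qquad\mu_n^*=\tfrac58v^*_n+\Gamma_n+O(|o_n|^2),\label{eq:means}\\
|\mu^r_n|\le\tfrac34|v^r_n|,\qquad|\mu_n^*|\le\tfrac58|v_n^*|+(u_n)_+ .\label{eq:meanbound}
\end{gather}

\subsection{Writing a polynomial into the prompt}

Let $J$ be a sufficiently large integer and put $\Lambda=J^J$.

\begin{lemma}\label{lem:write}
Let $p$ be a real polynomial in $D$ variables, of degree less than $J$ in each, whose coefficients have absolute sum at most $1$. Let $0\le A\le P\Lambda^{-2D}$. The $P$ prompt signs of a wave channel can be chosen so that its output satisfies
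\[
\|nu_n-A\,p(z_n)\|_2\le C\sqrt n\qquad(n\ge P),
\]
whatever the other channels contain.
\end{lemma}

We then say that the channel \emph{holds $p$ with amplitude $A$}. It is \emph{blank} if $A=0$.

\begin{proof}
Put $\phi(\omega)=p(\cos\omega_1,\dots,\cos\omega_D)$. Its Fourier coefficients vanish for $|\nu|\ge J$ and have absolute sum at most $1$. The $m$-th Fourier coefficient of $e^{\cos\omega}$ is at least $2^{-|m|}/|m|!$. Hence all $\hat\kappa_\nu$ are positive, and $\hat\kappa_\nu\ge(2J)^{-DJ}$ for $|\nu|<J$. Define a real function $f$ by $\hat f_\nu=(A/P)\hat\phi_\nu\hat\kappa_0/\hat\kappa_\nu$. For large $J$,
\[
\sup|f|\le\|f\|_*\le\Lambda^{-2D}J^{D+1}e^D(2J)^{DJ}\le1 .
\]
Draw independent signs $a_j$ with means $f(j\theta)$. Expanding $\kappa$ in its Fourier series gives
\[
\E\sup_\omega\Big|\sum_{j\le P}\kappa(\omega-j\theta)\big(a_j-f(j\theta)\big)\Big|\le\sum_\nu\hat\kappa_\nu\sqrt P=e^D\sqrt P .
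\]
Fix a choice of signs that meets this bound. By \eqref{eq:equi}, the prompt contributes $A\hat\kappa_0\phi(n\theta)+O(\sqrt P)$ to the numerator of $u_n$. The generated fair signs contribute $O(\sqrt n)$ in $L^2$. The denominator is $n\hat\kappa_0+O(1)$ and is at least $ne^{-D}$. Since $A\le n$, the claim follows.
\end{proof}

Our messages will be the polynomials
\[
\mathcal G_J=\Big\{\frac23+\frac1{3J^D\Lambda}\sum_{\alpha\in\{0,\dots,J-1\}^D}m_\alpha z^\alpha\ :\ m_\alpha\in\{1,\dots,\Lambda\}\Big\}.
\]
Lemma~\ref{lem:write} applies to them and to their negatives. On $[-1,1]^D$ they take values in $[\frac13,1]$, and their partial derivatives are bounded by $J$. Suppose $J$ is the largest integer with $\Lambda^{q}\le u$, where $q>0$ is fixed and $u$ is large. Then $J\ln J\asymp\ln u$, so
\begin{equation}\label{eq:size}
\ln|\mathcal G_J|=J^{D+1}\ln J\asymp\Psi(u).
\end{equation}

\subsection{The limits of the urns}

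Call the sums $S^r_P,S^*_P$ the \emph{seeds}. The prompt can set them to any integers in $[-P,P]$ with the parity of $P$. A prompt is \emph{quiet} if its wave channels are written by Lemma~\ref{lem:write} and all amplitudes and seeds are at most $P^{5/8}$ in absolute value. Put
\[
\Pi_n=\prod_{j=P}^{n-1}\Big(1+\frac3{4j}\Big)\asymp(n/P)^{3/4},\qquad\Pi^*_n=\prod_{j=P}^{n-1}\Big(1+\frac5{8j}\Big)\asymp(n/P)^{5/8}.
\]
Both exponents exceed $1/2$. So for $\Pi$, and equally for $\Pi^*$,
\begin{equation}\label{eq:tails}
\sum_{m\ge n}\Pi_m^{-2}\le Cn\,\Pi_n^{-2},\qquad\sum_{m\ge n}m^{-1/2}\,\Pi_m^{-1}\le C\sqrt n\,\Pi_n^{-1}.
\end{equation}

\begin{lemma}\label{lem:urn}
For a quiet prompt, every urn output satisfies
\begin{equation}\label{eq:small}
\|v_n\|_2\le CP^{-1/8}n^{-1/4}\qquad(n\ge P).
\end{equation}
This bound remains true if channel $a$ instead holds $-p$, with $p\in\mathcal G_J$, at any amplitude allowed by Lemma~\ref{lem:write}.

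For a quiet prompt, $W^r=\lim S_n^r/\Pi_n$ and $W^*=\lim S^*_n/\Pi_n^*$ exist almost surely and are tail measurable. Moreover:
\begin{enumerate}
\item[(a)] $\E|S_n^r-\Pi_nW^r|\le C\sqrt n$ for $n\ge P$;
\item[(b)] $\E\big|W^*-S_P^*-\sum_{n\ge P}\Gamma_n/\Pi^*_{n+1}\big|\le C\sqrt P$;
\item[(c)] on a suitable probability space there are independent variables $R^0,\dots,R^D$ with
\[
\E|W^r-S_P^r-R^r|\le CP^{1/3},\qquad\|R^r\|_2\le C\sqrt P,\qquad\PP(R^r\in\mathcal I)\le\frac{C(1+|\mathcal I|)}{\sqrt P}
\]
for every real interval $\mathcal I$ of length $|\mathcal I|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Second moments.} We have $\|S^*_{n+1}\|_2^2\le\|S^*_n+\mu_n^*\|_2^2+1$. Put $x_n=\|S_n^*\|_2/\Pi_n^*$ and $f_n=\|(u_n)_+\|_2$. By \eqref{eq:meanbound}, $x_{n+1}^2\le(x_n+f_n/\Pi^*_{n+1})^2+(\Pi_{n+1}^*)^{-2}$. Induction gives
\[
x_n\le x_P+\sum_{P\le m<n}\frac{f_m}{\Pi^*_{m+1}}+\Big(\sum_{P\le m<n}(\Pi^*_{m+1})^{-2}\Big)^{1/2}.
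\]
In both cases of the statement, $f_m\le P^{5/8}/m+Cm^{-1/2}$. Hence $x_n\le CP^{5/8}$. The other urns are treated in the same way, with $\Pi$ in place of $\Pi^*$ and $f_m=0$. This proves \eqref{eq:small}.

\emph{Limits.} For a quiet prompt the wave outputs also obey \eqref{eq:small}, so $\E|o_n|^2\le CP^{-1/4}n^{-1/2}$. By \eqref{eq:means},
\[
\frac{S^r_{n+1}}{\Pi_{n+1}}-\frac{S^r_n}{\Pi_n}=\frac{(s^r_{n+1}-\mu_n^r)+O(|o_n|^2)}{\Pi_{n+1}} .
\]
The identity for $S^*$ has $\Pi^*$ in place of $\Pi$ and an additional $\Gamma_n\in[0,(u_n)_+]$ in the numerator. By \eqref{eq:tails}, the martingale parts converge almost surely and in $L^2$, and the other parts are absolutely summable in $L^1$. The same bounds give (a) and (b). Changing finitely many tokens does not change the limits, because $\Pi_n,\Pi^*_n\to\infty$.

\emph{Comparison with fair signs.} Generate each sign by comparing its own independent uniform variable with $(1+\mu)/2$, where $\mu$ is its conditional mean. Comparing the same variable with $1/2$ produces independent fair signs $e^r_{n+1}$. The difference $s^r_{n+1}-\mu_n^r-e^r_{n+1}$ is a martingale difference with conditional variance at most $2|\mu^r_n|$, and $\E|\mu^r_n|\le CP^{-3/8}$. With $R^r=\sum_{n\ge P}e^r_{n+1}/\Pi_{n+1}$ we obtain
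\[
\E|W^r-S^r_P-R^r|\le CP^{5/16}+CP^{1/4}\le CP^{1/3}.
\]
The $L^2$ bound follows from \eqref{eq:tails}. For the last claim we use the Littlewood--Offord inequality of \citet{erdos1945}: a sum of $P$ independent fair signs with weights at least $1$ lies in a given open interval of length $2$ with probability at most $2^{-P}\binom P{\lfloor P/2\rfloor}\le P^{-1/2}$. The first $P$ weights of $R^r$ are at least $1/2$, since $\Pi_n\le n/P$. Condition on the remaining signs and cover $\mathcal I$ by intervals of length one.
\end{proof}

\subsection{The bound is attained}

\begin{theorem}[Sharpness]\label{thm:sharp}
For the transformer above, all sufficiently large $P$ and all $t\ge P$,
\[
c\big(\ln P+\Psi(P^2/t)\big)\le\mathcal C(P,t)\le K\big(\ln P+\Psi(P^2/t)\big),\qquad c\ln P\le\mathcal C(P,\infty)\le K\ln P .
\]
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:nohair}(b). In what follows, unspecified wave channels are blank and unspecified seeds are $0$ or $1$.

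\emph{The permanent part.} Choose $S^0_P$ uniformly among $\lfloor\frac12P^{1/16}\rfloor$ admissible values in $[0,P^{5/8}]$, spaced at least $P^{9/16}$ apart. By Lemma~\ref{lem:urn}(a) at $n=P$, the value nearest to $W^0$ is the seed with probability $1-O(P^{-1/16})$. Fano's inequality gives $\mathcal C(P,t)\ge\mathcal C(P,\infty)\ge c\ln P$.

\emph{The transient part.} It remains to prove $\mathcal C(P,t)\ge c\Psi(P^2/t)$ when $P/\sqrt t$ exceeds a large constant. Let $J$ be the largest integer with $\Lambda^{2D+6}\le P/\sqrt t$, and put $A=\Lambda^3\sqrt t$. Then $A\le P\Lambda^{-2D}$. Since $P\le t$, we also have $t\ge\Lambda^{12}$ and $A\le t^{3/4}$.

Choose $p$ uniformly in $\mathcal G_J$, and let channel $a$ hold $-p$ with amplitude $A$. Lemma~\ref{lem:write} and \eqref{eq:small} give $\E|o_n|^2\le Ct^{-1/2}$ for $n\ge t$. By \eqref{eq:means}, for $t\le n<2t$,
\[
n\,b_{n+1}=-A\,p(z_n)+n(b_{n+1}-\mu^b_n)+\mathrm{err}_n,\qquad\E|\mathrm{err}_n|\le C\sqrt t .
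\]
Let $\phi(\omega)=p(\cos\omega_1,\dots,\cos\omega_D)$. For $|\nu|<J$ form the statistic
\[
T_\nu=-\frac1{At}\sum_{n=t}^{2t-1}n\,b_{n+1}\,e^{-\mathrm in\nu\cdot\theta},
\]
which depends only on $Y_{>t}$. Orthogonality of martingale differences and \eqref{eq:equi} give
\[
\E|T_\nu-\hat\phi_\nu|\le C\sqrt t/A+CJ^{D+1}/t\le C\Lambda^{-3}.
\]
Every $\hat\phi_\nu$ is an integer multiple of $(3\cdot2^{DJ}J^D\Lambda)^{-1}$, and this spacing exceeds $\Lambda^{-2}$ for large $J$. Rounding all the $T_\nu$ therefore recovers $p$, except with probability at most $C(2J)^D/\Lambda\le\frac12$. Fano's inequality and \eqref{eq:size} finish the proof.
\end{proof}

\section{Telling two prompts apart}
\label{sec:ident}

The summaries in Theorems~\ref{thm:nohair} and~\ref{thm:charges} are functions of the generated history. A literal reading of the black-hole analogy suggests more: that $O(\log P)$ bits computed from the prompt itself should approximately determine the law of the tail. Among superpolynomially many prompts, two would then have almost the same late behaviour.

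This is false. In our model the urns $s^0,\dots,s^D$ draw a random point and remember it. The gate $\Gamma_n$ reads the prompt's polynomial near that point, and the urn $s^*$ remembers the reading. A single reading carries little information, but two different polynomials almost always give different readings.

\begin{theorem}[Permanent distinguishability]\label{thm:ident}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:model}, a family of prompts of length $P$ whose laws $\PP_x$ are pairwise at total-variation distance at least $\frac12$ has at most $e^{K\Psi(P)}$ members.
\item[(b)] For the transformer of Section~\ref{sec:model} and all sufficiently large $P$, there are at least $e^{c\Psi(P)}$ prompts $x$ of length $P$, each with a tail event $\mathcal E_x$, such that for any two distinct ones
\[
\PP_x(\mathcal E_x)\ge1-CP^{-1/200},\qquad\PP_{x'}(\mathcal E_x)\le C\,\frac{\ln\ln P}{\ln P}.
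\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $|Z_P^i|\le P\sigma_i$. Group the prompts by their last token and by the vector $Z_P/(c\sqrt P)$ rounded towards zero. By Lemma~\ref{lem:count} there are at most $e^{K\Psi(P)}$ groups. For small $c$, Lemma~\ref{lem:future} and Pinsker's inequality show that two prompts in one group are at distance less than $\frac12$.

(b) Put $A=P^{5/8}$ and $\eta=\Lambda^{-3D-3}$, with $J$ the largest integer such that
\begin{equation}\label{eq:eta}
\eta^{D+3}\ge P^{-1/96}.
\end{equation}
For $p\in\mathcal G_J$, define the prompt $x_p$ as follows.
\begin{itemize}
\item Channel $a$ holds $p$ with amplitude $\eta A$.
\item Channel $a^0$ holds the constant $1$, and for $1\le r\le D$ channel $a^r$ holds the $r$-th coordinate function, all with amplitude $A$.
\item The seed $S^0_P$ lies in $[J\sqrt P,J\sqrt P+2]$. The other seeds are $0$ or $1$.
\end{itemize}
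These prompts are quiet, and $\ln|\mathcal G_J|\asymp\Psi(P)$ by \eqref{eq:size}.

\emph{Step 1: the tail contains a reading of $p$.} For $w=(w^0,\dots,w^D)$ define
\[
d_n(w)=|A-\Pi_nw^0|+\sum_{r=1}^D|Az_{n,r}-\Pi_nw^r|,\qquad\mathcal H_p(w)=\sum_{n\ge P}\frac{\big(\eta A\,p(z_n)-d_n(w)\big)_+}{n\,\Pi^*_{n+1}} .
\]
The series converges because its numerators are at most $\eta A$. Let $W=(W^0,\dots,W^D)$. Under $x_p$, Lemmas~\ref{lem:write} and~\ref{lem:urn}(a) give
\[
\E\big|n\Gamma_n-(\eta A\,p(z_n)-d_n(W))_+\big|\le C\sqrt n .
\]
By Lemma~\ref{lem:urn}(b) and \eqref{eq:tails}, $\E|W^*-\mathcal H_p(W)|\le C\sqrt P$. Let $\mathcal E_p$ be the tail event that the limits exist and
\[
|W^*-\mathcal H_p(W)|\le P^{1/2+1/200}.
\]
Under $x_p$ it has probability at least $1-CP^{-1/200}$.

\emph{Step 2: different polynomials differ at the random point.} Fix $p\ne p'$ and work under $x_{p'}$. For $1\le r\le D$ put
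\[
\zeta_r=\frac{W^r}{W^0},\qquad\tilde\zeta_r=\frac{S_P^r+R^r}{S^0_P+R^0}.
\]
By Lemma~\ref{lem:urn}(c), outside an event of probability $C/J$ we have $|R^r|\le J\sqrt P/8$ and $|W^r-S^r_P-R^r|\le P^{3/8}$ for all $0\le r\le D$. For large $P$ these imply
\begin{equation}\label{eq:good}
\tfrac12J\sqrt P\le W^0\le2J\sqrt P,\qquad\|\zeta\|_\infty\le\tfrac12,\qquad\|\zeta-\tilde\zeta\|_\infty\le\eta .
\end{equation}

Condition on a value of $R^0$ with $|R^0|\le J\sqrt P/8$. The $\tilde\zeta_r$ are then independent. Each lies within $J^{-3}$ of any given complex number with probability at most $CJ^{-2}$.

We claim that a non-zero integer polynomial in $r$ variables, of degree less than $J$ in each, has modulus at least $\Lambda^{-3r}$ at $(\tilde\zeta_1,\dots,\tilde\zeta_r)$, except with probability $Cr/J$. This is clear for $r=0$. For the inductive step, view it as a polynomial in the last variable and apply the hypothesis to its leading coefficient. Given the earlier variables, it has fewer than $J$ roots. Except with probability $C/J$, $\tilde\zeta_r$ is at distance at least $J^{-3}$ from all of them. Factoring proves the claim.

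Apply the claim to $3J^D\Lambda(p-p')$. Outside a further event of probability $C/J$,
\[
|(p-p')(\tilde\zeta)|\ge\Lambda^{-3D-2}=\Lambda\eta .
\]
Moving each coordinate by at most $2\eta$ changes $p-p'$ by at most $4DJ\eta$. Consequently,
\begin{equation}\label{eq:sep}
p-p'\text{ has constant sign and modulus at least }\eta\text{ on }\{z:\|z-\zeta\|_\infty\le\eta\}.
\end{equation}

\emph{Step 3: the readings differ.} Assume \eqref{eq:good} and \eqref{eq:sep}. For each $r\ge1$,
\[
A|z_{n,r}-\zeta_r|\le|Az_{n,r}-\Pi_nW^r|+|\zeta_r|\,|\Pi_nW^0-A|\le d_n(W).
\]
If the $n$-th term of $\mathcal H_p(W)$ or of $\mathcal H_{p'}(W)$ is non-zero, then $d_n(W)\le\eta A$, and so $\|z_n-\zeta\|_\infty\le\eta$. By \eqref{eq:sep}, there is no cancellation between the terms of $\mathcal H_p(W)-\mathcal H_{p'}(W)$. It suffices to find many large terms.

Let $\eta'=\eta/(6D+3)$, and let $T$ be the first $n$ with $\Pi_nW^0\ge A$. By \eqref{eq:good}, $T>P$ and $\Pi_T\le CP^{1/8}$. Hence $T/P\le CP^{1/6}$ and $\Pi^*_{2T}\le CP^{5/48}$. For $T\le n\le(1+\eta'/2)T$ and large $P$ we have $\Pi_n/\Pi_{T-1}\le n/(T-1)\le1+\eta'$, so
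\[
|A-\Pi_nW^0|\le\eta'A .
\]
Choose $\omega$ with $\cos\omega_r=\zeta_r$. By rescaling a fixed smooth bump, take $0\le\phi\le1$ supported within sup-distance $\eta'$ of $\omega$, with $\hat\phi_0\ge c\eta^D$ and $\|\phi\|_*\le C\eta^{-D-1}$. By \eqref{eq:equi} and \eqref{eq:eta}, at least
\[
c\eta^{D+1}T-C\eta^{-D-1}\ge\tfrac c2\,\eta^{D+1}T
\]
of these $n$ also satisfy $\|z_n-\zeta\|_\infty\le\eta'$.

For such $n$, $d_n(W)\le(2D+1)\eta'A=\eta A/3$. Since $p,p'\ge\frac13$, both positive parts equal their arguments, and by \eqref{eq:sep} they differ by at least $\eta^2A$. Therefore
\[
|\mathcal H_p(W)-\mathcal H_{p'}(W)|\ge c\,\eta^{D+1}T\cdot\frac{\eta^2A}{TP^{5/48}}=c\,\eta^{D+3}P^{1/2+1/48}\ge cP^{1/2+1/96}.
\]
For large $P$, this prevents $\mathcal E_p$ and $\mathcal E_{p'}$ from holding together. Steps 1 and 2 give $\PP_{x_{p'}}(\mathcal E_p)\le C/J$. Finally, $J\asymp\ln P/\ln\ln P$.
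\end{proof}

\section{Discussion and conclusion}
\label{sec:discussion}

A transformer can carry its prompt forward through its own text, but under Assumption~\ref{ass:model} this route has logarithmic capacity in the long run. The prompt's direct contribution can support a high power of $\log P$ bits until time $P^{2-\eps}$. From time $P^2$ on, what remains fits in a constant number of integers between $1$ and $P$. This loss of information does not force prompts to become alike. Each run may keep a different small sample of the prompt, and a reader with two candidates in mind can use that sample to decide between them.

The results are asymptotic statements about a fixed model with unbounded context. The constants depend on the range of the attention logits and on the smallest token probability. As with the bound of \citet{xiang2026}, they should not be expected to give useful numbers for trained networks at practical lengths. The lower bounds concern a constructed model, and we do not claim that trained models attain them. The proof of Theorem~\ref{thm:ident}(b) uses the corner of ReLU at zero. We have not proved a counterpart for smooth activations.

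Two questions remain. One is whether $\mathcal C(P,\infty)/\ln P$ converges for every model, which would give each transformer a well-defined count of its charges. The other is whether the coarse record of Theorem~\ref{thm:charges} can be made small enough to measure in a trained network, and whether the language of the text is one of the things it records.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{The rotary case of Lemma~\ref{lem:moments}}

Suppose that only the first block attends and that positions enter only through rotary frequencies $\theta\in\mathbb R^D$. Values then depend only on tokens. For each head,
\[
e^{\langle\mathbf q_n,\mathbf k_j\rangle}=\kappa^{y_n,y_j}((n-j)\theta),
\]
where $\ln\kappa^{y,y'}(\omega)$ is a linear combination of $1$, $\cos\omega_r$ and $\sin\omega_r$ for $1\le r\le D$.

Let $\nu\in\mathbb Z^D$ and $|\nu|=\max_r|\nu_r|$. In the integral for the $\nu$-th Fourier coefficient, shift a coordinate attaining this maximum by $\ln(1+|\nu|)$ in the appropriate imaginary direction. This gives
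\[
|\hat\kappa^{y,y'}_\nu|\le\exp\big(C(1+|\nu|)-|\nu|\ln(1+|\nu|)\big)\le\tau_\nu^2,\qquad\tau_\nu=C'\exp\big(-\tfrac14|\nu|\ln(1+|\nu|)\big).
\]
Take as coordinates of $Z_n$ the real and imaginary parts of
\[
\tau_\nu\sum_{j<n}e^{-\mathrm ij\nu\cdot\theta}\,\mathbf 1\{y_j=y'\}\qquad(\nu\in\mathbb Z^D,\ y'\in\V),
\]
listed in order of $|\nu|$, with $l(i)=1$ and $\sigma_i=\tau_\nu$. This sequence is rapid. The increments do not depend on $z$, so \eqref{eq:F} holds.

Apart from the term $j=n$, each attention numerator and denominator is a linear function of $Z_n$ with coefficients bounded by $C\tau_\nu$, which are summable. Divide by $n$, clip $z^i/n$ and bound the denominators from below as in the main proof. This gives \eqref{eq:logit}. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

For $0<x<1$, the number of $m\in\mathbb Z^N$ with $\|m\|_1\le Nu$ is at most
\[
x^{-Nu}\sum_{m\in\mathbb Z^N}x^{\|m\|_1}=x^{-Nu}\Big(\frac{1+x}{1-x}\Big)^N .
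\]
The choice $x=u/(1+u)$ gives $e^{Ng(u)}$.

For the second claim, note that $g(u)\le1+\ln(1+2u)$. Also $g(u)\le3\sqrt u$, because $\ln(1+x)\le\sqrt x$. The latter bound settles the case $u\le e^e$.

For larger $u$, put $\lambda=\ln u$ and $i_0=\lceil C(\lambda/\ln\lambda)^D\rceil$. Since $\tau$ is rapid and $\lambda/\ln\lambda\ge\sqrt\lambda$, a large enough $C$ ensures $\tau_i\le u^{-2}$ for all $i>i_0$. The first $i_0$ terms contribute at most $Ci_0\lambda\le C\Psi(u)$. The others contribute at most
\[
3\sum_{i>i_0}\sqrt{u\tau_i}\le3\sum_i\tau_i^{1/4}\le C .
\]
This completes the proof. \qed

\end{document}
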